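# A SHORT PROOF OF THE UNIVERSAL CONSISTENCY OF LOCAL POLYNOMIAL KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorems of Kohler (2002) for local polynomial kernel estimates with bounded coefficients are proved by an elementary comparison with the ordinary kernel estimate. No empirical process theory is used. The theorem for bounded design is obtained under weaker assumptions than before. The theorem for arbitrary design is obtained under its original conditions on the parameters, with the convention that the local fit is zero on empty windows and never worse than the zero polynomial. An example shows that the theorem is false if either half of this convention is omitted. Under a modified condition on the bandwidth no convention is needed.

*Key words and phrases:* Kernel estimates, local polynomial estimates, nonparametric regression, weak and strong universal consistency.

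## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. An estimate $m_n$ of $m$ is computed from the first $n$ terms of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of $(X,Y)$. Its mean squared prediction error exceeds the best possible one by the $L_2$ error

$$\int|m_n(x)-m(x)|^2\mu(dx).\tag{1.1}$$

### 1.2 *Universal consistency*

One speaks of **weak consistency** when (1.1) tends to zero in mean, and of **strong consistency** when it does so almost surely. Either property is **universal** if it requires nothing of the distribution beyond $\mathbf EY^2<\infty$.

The subject began with Stone (1977), who proved weak universal consistency of nearest neighbor estimates. The strong version is due to Devroye *et al.* (1994). For the *kernel estimate*

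$$\tilde m_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K((x-X_i)/h_n)}{\sum_{j=1}^nK((x-X_j)/h_n)}\qquad(0/0=0),\tag{1.2}$$

weak universal consistency goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980), and strong consistency for bounded $Y$ to Devroye and Krzyżak (1989). Strong universal consistency under further restrictions on kernel and bandwidths is treated by Walk (2002) and Hansmann *et al.* (2019). Györfi *et al.* (2002) give a general account. We use none of these consistency theorems.

### 1.3 *Local polynomial kernel estimates*

The value (1.2) is the constant that best fits the data in the kernel-weighted least squares sense. A *local polynomial kernel estimate* fits a polynomial by the same criterion and evaluates it at $x$; see Fan and Gijbels (1996). An example of Devroye, reported in Kohler (2002), shows that its expected $L_2$ error can be infinite.

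Kohler therefore bounds the coefficients by a number $\beta_n\to\infty$. His Theorem 2.1 gives weak and strong consistency for bounded $X$. His Theorem 2.2 asserts universal consistency when the estimate is replaced by zero outside a growing cube. The proof, the only one known to us, rests on a law of large numbers that is uniform over all polynomials and all window centers. It uses a relative deviation inequality of Haussler, covering numbers of product classes, and two computations of VC dimensions.

### 1.4 *Main results*

We prove both theorems without these tools. Our Theorem 2.1 contains Kohler's Theorem 2.1.

His Theorem 2.2 needs a qualification. The definition of the estimate permits any polynomial of the class when the window around $x$ contains no data, and we show that a bad choice destroys consistency. Read literally, the statement is therefore false. We prove it, with its conditions on the parameters unchanged, for all versions of the estimate that vanish on empty windows and fit at least as well as the zero polynomial. Neither requirement can be dropped. We also prove it for all versions without exception under a modified bandwidth condition.

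### 1.5 *Main idea in the proof*

The assumptions make every admissible polynomial almost constant on a window. Hence, by Pythagoras' theorem, the local polynomial estimate is almost as close to the kernel estimate (1.2) as any admissible constant is. This deterministic step removes the polynomials from the problem, so no uniform law of large numbers is needed.

We then divide the space into cells of diameter proportional to $h_n$. Over the cells that receive more than a quarter of their expected number of observations, each weight $W_i$ has integral $O(1/n)$, and the kernel estimate is easy to handle. The other cells have small total mass, by a union bound.

Several ingredients are borrowed.

- Kohler (2002) already uses the small oscillation of the polynomials, for a different purpose: to pass from pointwise errors to locally averaged ones.
- The bound on the weights is a pathwise form of a condition of Stone (1977), obtained by a covering argument like that of Devroye and Wagner (1980).
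- Combining such a bound with truncation and the strong law, and setting aside cells with few observations, follows Györfi (1991). Exponential concentration of an $L_1$ error is used as in Devroye and Krzyżak (1989). See also Chapter 23 of Györfi *et al.* (2002).
- The mass of the remaining cells is the "underestimated mass" studied by Mourtada (2025). We bound it by summing over all unions of cells, as in the usual proof of the Bretagnolle–Huber–Carol inequality.

### 1.6 *Notation*

We write $I_A$ for the indicator of $A$, $|J|$ for the size of a finite set $J$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Limits refer to $n\to\infty$. For random variables $T_n\ge0$ and a number $a$,

$$T_n\preceq a\quad\text{means}\quad\limsup T_n\le a\ \text{ a.s.}\quad\text{and}\quad\limsup\mathbf ET_n\le a.$$

Such relations can be added, and they let us treat weak and strong consistency together.

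### 1.7 *Outline*

Section 2 contains the statements and Section 3 their proofs. Two standard exponential bounds are recalled in the appendix.

## 2. Main results

Throughout, $K$ is a Borel function on $\mathbb R^d$ such that

$$b\,I_{\{\|u\|\le r\}}\le K(u)\le B\,I_{\{\|u\|\le R\}}\tag{2.1}$$

with constants $0<r\le R<\infty$ and $0<b\le B<\infty$. Fix an integer $M\ge0$ and numbers $\beta_n,h_n>0$. Let $\mathcal F_M(\beta_n)$ consist of the polynomials on $\mathbb R^d$ of degree at most $M$ in each variable whose coefficients lie in $[-\beta_n,\beta_n]$. Put

$$\mathcal R_x(p)=\frac1{nh_n^d}\sum_{i=1}^n|Y_i-p(X_i)|^2K\Big(\frac{x-X_i}{h_n}\Big).$$

The estimate is $m_n(x)=\hat p_x(x)$, where

$$\hat p_x\in\mathcal F_M(\beta_n),\qquad\mathcal R_x(\hat p_x)\le\inf_{p\in\mathcal F_M(\beta_n)}\mathcal R_x(p)+\frac1n.\tag{2.2}$$

Any choice that is jointly measurable in $x$ and the data is allowed.

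**THEOREM 2.1.** *Suppose that*

$$\beta_n\to\infty,\qquad h_n\beta_n\to0,\qquad\frac{nh_n^d}{\beta_n^2}\to\infty.\tag{2.3}$$

*If $X$ is bounded a.s. and $\mathbf EY^2<\infty$, then $\int|m_n-m|^2d\mu$ tends to zero almost surely and in mean.*

In one part of the next theorem we use the following convention for the choice in (2.2):

$$\hat p_x=0\quad\text{if }K((x-X_i)/h_n)=0\text{ for all }i\le n,\tag{2.4}$$

$$\mathcal R_x(\hat p_x)\le\mathcal R_x(0).\tag{2.5}$$

Rule (2.4) is the analogue of $0/0=0$ in (1.2), and (2.5) is automatic for exact minimizers. Any solution of (2.2) becomes a solution satisfying both rules if it is replaced by $0$ whenever $\mathcal R_x(0)\le\mathcal R_x(\hat p_x)$.

**THEOREM 2.2.** *Let $A_n\to\infty$ and $\beta_n\to\infty$, and put $\gamma_n=\beta_nA_n^{Md}$. The estimate $\bar m_n=m_nI_{[-A_n,A_n]^d}$ is weakly and strongly universally consistent in each of the following cases.*

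a) *The choice in* (2.2) *is arbitrary, and*

$$h_n\gamma_n\to0,\qquad\frac{nh_n^d}{A_n^d\gamma_n^2}\to\infty.\tag{2.6}$$

b) *The choice in* (2.2) *satisfies* (2.4) *and* (2.5), *and*

$$h_n\gamma_n^2\to0,\qquad\frac{nh_n^d}{A_n^d\beta_n^2\log n}\to\infty.\tag{2.7}$$

Both halves of the convention are needed in b):

**PROPOSITION 2.1.** *Let $d=M=1$, $K(u)=e^{-1/(1-u^2)}I_{(-1,1)}(u)$, $A_n=n^{1/4}$, $\beta_n=1+\log n$ and $h_n=n^{-2/3}$, so that* (2.7) *holds. Let $Y=0$ and let $X$ have density $\frac12x^{-3/2}$ on $[1,\infty)$.*

a) *For some choice satisfying* (2.2) *and* (2.5), *$\int|\bar m_n-m|^2d\mu\to\infty$ in probability.*

b) *For some choice satisfying* (2.2) *and* (2.4), *$\mathbf E\int|\bar m_n-m|^2d\mu\to\infty$.*

*Remark 1.* Theorem 2.1 of Kohler (2002) assumes $\beta_n\to\infty$, $h_n\beta_n^2\to0$ and $nh_n^d/(\beta_n^2\log n)\to\infty$, which imply (2.3). Both of his theorems also require $K$ to be radial with a decreasing, left-continuous profile. We need only (2.1).

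*Remark 2.* The conditions (2.7) are exactly (2.9) and (2.10) of Kohler (2002), and the example in Proposition 2.1 meets every assumption of his Theorem 2.2. The discrepancy arises in the seventh step of his proof. There the exponential inequality is applied with the bound $4B\beta_n^2$ on the losses, whereas the available bound on $[-A,A]^d$ has order $\beta_n^2A^{2Md}$. This is harmless for fixed $A$ but matters for $A=A_n$. With the factor restored, that argument requires $nh_n^d/(A_n^d\gamma_n^2\log n)\to\infty$, a case covered by part a). For $M=0$, part a) contains his Theorem 2.2 as printed.

## 3. Proofs

We treat Theorem 2.1 together with Theorem 2.2 a) by taking for $A_n$ a constant $A\ge1$ with $\mu([-A,A]^d)=1$. Then (2.3) gives (2.6), and $\bar m_n=m_n$ $\mu$-a.e. In all cases the cube $Q_n=[-A_n,A_n]^d$ satisfies $\mu(Q_n)\to1$, and $h_n\to0$. We consider only $n$ so large that $A_n,\beta_n\ge1$ and $h_n\le\min\{1,1/R\}$.

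Partition $\mathbb R^d$ into a grid of half-open cubes of diameter $rh_n$, called *cells*. The number $k_n$ of cells meeting $Q_n$ is $O(A_n^d/h_n^d)$. Let $S_i$ be the closed ball of radius $Rh_n$ around $X_i$. The weight $W_i$ vanishes outside $S_i$, and $S_i$ meets at most $\kappa$ cells, where $\kappa\ge1$ depends only on $d$ and $R/r$.

Each of (2.6) and (2.7) implies

$$h_n\gamma_n\to0,\qquad\frac{k_n\beta_n^2}n\to0,\qquad\frac{\gamma_n^2\log n}n\to0.\tag{3.1}$$

For the last relation, use $\gamma_n^3/n\le h_n\gamma_n\cdot\gamma_n^2/(nh_n^d)\to0$ under (2.6), and $\gamma_n^2\log n/n\le h_n\gamma_n^2\cdot\log n/(nh_n^d)$ under (2.7).

On $[-2A_n,2A_n]^d$, a polynomial $p\in\mathcal F_M(\beta_n)$ and its first partial derivatives are bounded by $(M+1)^{d+1}2^{Md}\gamma_n$. So there is $c_1=c_1(M,d,R)\ge1$ with

$$|p(x)|\le c_1\gamma_n,\qquad|p(u)-p(x)|\le c_1h_n\gamma_n\qquad(x\in Q_n,\ \|u-x\|\le Rh_n).\tag{3.2}$$

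Let $N(C)$ be the number of $i\le n$ with $X_i\in C$. Call a cell $C$ *dense* if $N(C)>n\mu(C)/4$ and *sparse* otherwise. Let $G_n$ be the part of $Q_n$ covered by dense cells, and put $U_n=Q_n\setminus G_n$. For $x$ in a dense cell $C$, the denominator in (1.2) is at least $bN(C)\ge b$. In particular $\sum_iW_i=1$ on $G_n$.

**LEMMA 3.1.** a) *With $c_2=4\kappa B/b$, for every sample,*

$$\int_{G_n}W_i\,d\mu\le\frac{c_2}n\quad(1\le i\le n),\qquad\int_{G_n}\sum_{i=1}^nW_i^2\,d\mu\le\frac{c_2k_n}n.$$

b) $\mathbf E\exp(n\mu(U_n)/16)\le2^{k_n}$.

PROOF. a) For a dense cell $C$,

$$\int_C\max_iW_i\,d\mu\le\frac{B\mu(C)}{bN(C)}\le\frac{4B}{bn}.$$

For the first claim, sum over the dense cells meeting $S_i$. For the second, sum over those meeting $Q_n$ and use $\sum_iW_i^2\le\max_iW_i$.

b) For later use we allow up to half of the sample to be deleted. Fix a finite family $\mathcal C$ of cells and a set $J\subseteq\{1,\dots,n\}$ with $|J|\le n/2$. Let $U(\mathcal C,J)$ be the union of those $C\in\mathcal C$ for which at most $n\mu(C)/4$ indices $i\notin J$ have $X_i\in C$. We claim that

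$$\mathbf E\exp\big(n\mu(U(\mathcal C,J))/16\big)\le2^{|\mathcal C|}.\tag{3.3}$$

Let $V$ be one of the $2^{|\mathcal C|}$ unions of cells from $\mathcal C$, put $v=\mu(V)$, and let $N'$ count the $i\notin J$ with $X_i\in V$. If $U(\mathcal C,J)=V$, then $N'\le nv/4$. Markov's inequality for $2^{-N'}$ gives

$$\mathbf P\{U(\mathcal C,J)=V\}\le2^{nv/4}(1-v/2)^{n/2}\le(2/e)^{nv/4}\le e^{-nv/16}.$$

Multiplying by $e^{nv/16}$ and summing over $V$ proves (3.3). For b), take $J=\emptyset$ and let $\mathcal C$ consist of the cells meeting $Q_n$. □

PROOF OF THEOREM 2.1 AND THEOREM 2.2 a).

*First step: comparison with the kernel estimate.* Put $\eta_n=c_1h_n\gamma_n+(h_n^d/b)^{1/2}$. Then $\eta_n\to0$, and we may assume $\eta_n\le1$. We show that for $x\in G_n$ and $|a|\le\beta_n$,

$$|m_n(x)-a|^2\le4|\tilde m_n(x)-a|^2+4\eta_n\Big(1+a^2+\sum_iW_i(x)Y_i^2\Big).\tag{3.4}$$

Write $\rho(t)=(\sum_iW_i(x)|Y_i-t|^2)^{1/2}$. The constant $a$ belongs to $\mathcal F_M(\beta_n)$ and the denominator in (1.2) is at least $b$, so (2.2) yields

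$$\sum_iW_i(x)|Y_i-\hat p_x(X_i)|^2\le\rho(a)^2+h_n^d/b.$$

By (3.2) and Minkowski's inequality, $\rho(m_n(x))\le\rho(a)+\eta_n$. Square this and insert the identity $\rho(t)^2=\rho(\tilde m_n(x))^2+|t-\tilde m_n(x)|^2$ on both sides. The result is

$$|m_n(x)-\tilde m_n(x)|^2\le|a-\tilde m_n(x)|^2+\eta_n(2\rho(a)+\eta_n).$$

Here $2\rho(a)+\eta_n\le2+\rho(a)^2\le2(1+a^2+\sum_iW_i(x)Y_i^2)$. Now (3.4) follows from $|m_n-a|^2\le2|m_n-\tilde m_n|^2+2|\tilde m_n-a|^2$.

*Second step: the dense cells.* We show that

$$\int_{G_n}|m_n-m|^2d\mu\preceq0.\tag{3.5}$$

Let $\epsilon>0$. Choose $L>0$ so that $Y'=YI_{\{|Y|\le L\}}$ satisfies $\mathbf E|Y-Y'|^2\le\epsilon/4$. Then choose a continuous $g$ of compact support with $\mathbf E|\mathbf E\{Y'\mid X\}-g(X)|^2\le\epsilon/4$. With $\xi=Y'-\mathbf E\{Y'\mid X\}$ this gives a decomposition

$$Y=g(X)+\xi+\zeta,\qquad|\xi|\le2L,\quad\mathbf E\{\xi\mid X\}=0,\quad\mathbf E\zeta^2\le\epsilon.$$

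Since $m(X)-g(X)=\mathbf E\{\zeta\mid X\}$, we also have $\int|m-g|^2d\mu\le\epsilon$. Decompose each $Y_i$ in the same way. For $x\in G_n$,

$$\tilde m_n(x)-g(x)=\sum_iW_i(x)(g(X_i)-g(x))+\sum_iW_i(x)\zeta_i+\sum_iW_i(x)\xi_i.$$

The first sum is bounded in absolute value by $\sup_{\|u-v\|\le Rh_n}|g(u)-g(v)|$, which tends to zero.

For the second sum, Jensen's inequality, Lemma 3.1 a) and the strong law of large numbers give

$$\int_{G_n}\Big|\sum_iW_i\zeta_i\Big|^2d\mu\le\frac{c_2}n\sum_i\zeta_i^2\preceq c_2\epsilon.$$

The third sum is bounded by $2L$, so the integral of its square over $G_n$ is at most $2L\Delta_n$, where $\Delta_n=\int_{G_n}|\sum_iW_i\xi_i|\,d\mu$. Given $X_1,\dots,X_n$, the set $G_n$ and the weights are fixed, and the $\xi_i$ are independent and centered. By the Cauchy–Schwarz inequality and Lemma 3.1 a),

$$\mathbf E\{\Delta_n\mid X_1,\dots,X_n\}\le2L\sqrt{c_2k_n/n}\to0.$$

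By the same lemma, changing one $\xi_i$ changes $\Delta_n$ by at most $4Lc_2/n$. McDiarmid's inequality (Lemma A.1), applied conditionally, gives

$$\mathbf P\big\{\Delta_n>2L\sqrt{c_2k_n/n}+t\big\}\le\exp\big(-nt^2/(8L^2c_2^2)\big)\qquad(t>0).$$

With the Borel–Cantelli lemma we conclude that $\Delta_n\preceq0$.

Altogether $\int_{G_n}|\tilde m_n-g|^2d\mu\preceq3c_2\epsilon$. Once $\beta_n\ge\|g\|_\infty$, we can integrate (3.4) over $G_n$ with $a=g(x)$. Its last term contributes at most

$$4\eta_n\Big(1+\|g\|_\infty^2+\frac{c_2}n\sum_iY_i^2\Big)\preceq0.$$

Hence $\int_{G_n}|m_n-g|^2d\mu\preceq12c_2\epsilon$, and so $\int_{G_n}|m_n-m|^2d\mu\preceq(24c_2+2)\epsilon$. Letting $\epsilon\to0$ along a sequence proves (3.5).

*Third step: the sparse cells.* By Lemma 3.1 b) and (3.1), Lemma A.2 applies with $\lambda_n=n/(16\beta_n^2)$ and gives

$$\beta_n^2\mu(U_n)\preceq0.\tag{3.6}$$

Thus $\mu(G_n)\to1$ a.s. Since $m^2$ is $\mu$-integrable, $\int_{\mathbb R^d\setminus G_n}m^2d\mu$ tends to zero a.s., and also in mean by dominated convergence. Moreover,

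$$\int|\bar m_n-m|^2d\mu\le\int_{G_n}|m_n-m|^2d\mu+2\int_{\mathbb R^d\setminus G_n}m^2d\mu+2\int_{U_n}m_n^2\,d\mu.$$

In view of (3.5), it remains to show that

$$\int_{U_n}m_n^2\,d\mu\preceq0.\tag{3.7}$$

Up to this point (2.6) has entered only through (3.1). We now use that it gives $k_n\gamma_n^2/n\to0$. Lemma A.2 with $\lambda_n=n/(16\gamma_n^2)$ then yields $\gamma_n^2\mu(U_n)\preceq0$. Since $|m_n|\le c_1\gamma_n$ on $Q_n$, (3.7) follows. □

Under (2.7) the bound $|m_n|\le c_1\gamma_n$ is too crude, and we need a weighted form of Lemma 3.1 b).

**LEMMA 3.2.** *Let $Z_i=\phi(Y_i)$ with $\phi:\mathbb R\to[0,1]$ measurable, and put $Z^*(x)=\max_{i\le n}Z_iI_{S_i}(x)$. Then*

$$\mathbf E\exp\Big(\frac n{16}\int_{U_n}Z^*d\mu\Big)\le(1+2^\kappa\,\mathbf EZ_1)^n.$$

PROOF. Split $U_n\cap\{Z^*>0\}$ according to the first index attaining the maximum. This gives disjoint sets $V_i\subseteq U_n\cap S_i$ with $\int_{U_n}Z^*d\mu=\sum_iZ_i\mu(V_i)$. By convexity, $e^{zt}\le1+ze^t$ for $z\in[0,1]$. Apply this for each $i$ and expand the product:

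$$\exp\Big(\frac n{16}\int_{U_n}Z^*d\mu\Big)\le\sum_{J\subseteq\{1,\dots,n\}}\Big(\prod_{i\in J}Z_i\Big)\exp\Big(\frac n{16}\,\mu\Big(U_n\cap\bigcup_{i\in J}S_i\Big)\Big).$$

Given $(X_i,Y_i)_{i\in J}$, the last exponential has conditional mean at most $2^{\kappa|J|}$. For $|J|>n/2$ this holds because $e^{n/16}\le2^{n/2}$. For $|J|\le n/2$, let $\mathcal C$ consist of the at most $\kappa|J|$ cells meeting $\bigcup_{i\in J}S_i$. The conditioning fixes $\mathcal C$ and leaves the law of the other observations unchanged. Since $U_n\cap\bigcup_{i\in J}S_i\subseteq U(\mathcal C,J)$, the bound follows from (3.3).

The expectation in the lemma is therefore at most $\sum_J(2^\kappa\mathbf EZ_1)^{|J|}=(1+2^\kappa\mathbf EZ_1)^n$. □

PROOF OF THEOREM 2.2 b). Since (3.1) holds, only (3.7) has to be proved. Let $x\in Q_n$ and $Y^*(x)=\max_{i\le n}|Y_i|I_{S_i}(x)$. If some $W_i(x)$ is positive, (2.5) gives

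$$\sum_iW_i(x)|Y_i-\hat p_x(X_i)|^2\le\sum_iW_i(x)Y_i^2\le Y^*(x)^2.$$

By Minkowski's inequality and (3.2), it follows for large $n$ that

$$|m_n(x)|\le\min\{2Y^*(x)+1,\ c_1\gamma_n\}.$$

If all weights vanish, the same bound holds by (2.4).

Put $Z_i=\min\{1,Y_i^2/\gamma_n^2\}I_{\{|Y_i|>\beta_n\}}$. Distinguishing the cases $Y^*(x)\le\beta_n$ and $Y^*(x)>\beta_n$, we obtain

$$\int_{U_n}m_n^2\,d\mu\le9\beta_n^2\mu(U_n)+9c_1^2T_n,\qquad\text{where }T_n=\gamma_n^2\int_{U_n}Z^*d\mu.$$

The first term is covered by (3.6). For $\lambda_n=n/(16\gamma_n^2)$, Lemma 3.2 gives

$$\log\mathbf Ee^{\lambda_nT_n}\le2^\kappa n\,\mathbf EZ_1\le2^{\kappa+4}\lambda_n\,\mathbf E\{Y^2I_{\{|Y|>\beta_n\}}\}=o(\lambda_n).$$

By (3.1) and Lemma A.2, $T_n\preceq0$. This proves (3.7). □

PROOF OF PROPOSITION 2.1. Here $m=0$ and the infimum in (2.2) is zero. Let $D_n=[A_n/2,A_n]$, and let $\asymp$ denote equality up to constant factors for large $n$. Uniformly in $x\in D_n$,

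$$q_n(x):=\mu((x-h_n,x+h_n))\asymp n^{-25/24},\qquad s_n:=\int_{D_n}u^2\mu(du)\asymp n^{3/8}.$$

In both parts we specify a random set $H_n\subseteq D_n$, and take $\hat p_x(u)=u$ for $x\in H_n$ and $\hat p_x=0$ otherwise. The $L_2$ error of $\bar m_n$ is then $\int_{H_n}x^2\mu(dx)$.

a) Let $H_n=\{x\in D_n:\min_i|x-X_i|\ge h_n\}$. Then $\mathcal R_x(\hat p_x)=0$ for all $x$, so (2.2) and (2.5) hold. Uniformly on $D_n$ we have $\mathbf P\{x\notin H_n\}\le nq_n(x)\to0$. Hence $\mathbf E\int_{D_n\setminus H_n}x^2\mu(dx)=o(s_n)$. By Markov's inequality, the error exceeds $s_n/2$ with probability tending to one.

b) For $n<6$ let $H_n=\emptyset$. For $n\ge6$ put $\theta_n=1/(6\log n)$ and

$$H_n=\{x\in D_n:(1-\theta_n)h_n<\min_i|x-X_i|<h_n\}.$$

Then (2.4) holds. For $|u|>1-\theta_n$ we have $K(u)\le e^{-1/(2\theta_n)}=n^{-3}$. So for $x\in H_n$,

$$\mathcal R_x(\hat p_x)\le h_n^{-1}(A_n+1)^2n^{-3}\le4n^{-11/6}\le1/n,$$

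and (2.2) holds.

Let $q_n'(x)\asymp\theta_nq_n(x)$ be the mass of $\{u:(1-\theta_n)h_n<|x-u|<h_n\}$. Uniformly on $D_n$,

$$\mathbf P\{x\in H_n\}\ge nq_n'(x)(1-q_n(x))^{n-1}\asymp n^{-1/24}/\log n.$$

The expected error is thus at least a positive constant times $n^{1/3}/\log n$. □

## Appendix

### A. Two exponential bounds

**LEMMA A.1** (McDiarmid (1989)). *Let $\xi_1,\dots,\xi_n$ be independent random variables with values in an interval $D$. Let $f:D^n\to\mathbb R$ be measurable and change by at most $c$ when a single argument is changed. Then for $t>0$,*

$$\mathbf P\{f(\xi_1,\dots,\xi_n)>\mathbf Ef(\xi_1,\dots,\xi_n)+t\}\le\exp\big(-2t^2/(nc^2)\big).$$

**LEMMA A.2.** *Let $T_n\ge0$ be random variables and let $\lambda_n/\log n\to\infty$. If $\log\mathbf Ee^{\lambda_nT_n}=o(\lambda_n)$, then $T_n\preceq0$.*

PROOF. Put $a_n=\lambda_n^{-1}\log\mathbf Ee^{\lambda_nT_n}$, so that $a_n\to0$. Jensen's inequality gives $\mathbf ET_n\le a_n$. Markov's inequality gives $\mathbf P\{T_n>a_n+t\}\le e^{-\lambda_nt}$, which is summable for every $t>0$. Apply the Borel–Cantelli lemma. □
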